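\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\def\R{\mathbb{R}}
\def\e{\varepsilon}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\UOT{{\rm UOT}}
\def\Ent{{\rm Ent}}
\def\sA{\mathsf{A}}
\def\sB{\mathsf{B}}
\def\sL{\mathsf{L}}
\def\bg{\bar\gamma}
\def\blow{\rightsquigarrow}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Sharp asymptotics on the extended space]{Sharp asymptotics and condensation for the extended space regularisation of unbalanced optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{49Q22, 41A60, 49J45, 94A17}
\keywords{unbalanced optimal transport, entropic regularisation, convergence rate, condensation}

\begin{document}

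\begin{abstract}
Buze and Duong showed that the entropic regularisation of unbalanced optimal transport on the extended space converges to the unregularised value. We determine the error up to $o(\e)$ and identify the limit of the minimisers. The result covers twisted non-degenerate costs, including the Hellinger--Kantorovich cost, and densities bounded above and below. It requires no regularity of the optimal map. There are three regimes, depending on the dimension and on the reference measure near the vertex of the cone. In two of them an explicit fraction of the mass condenses at the vertex, and the expansion contains double or triple logarithms. For the normalised problem the error always has the same order as for the original space regularisation. If the normalisation is dropped and the reference measure has exponential radial tails, the logarithm disappears from the error.
\end{abstract}

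\maketitle

\section{Introduction}

Let $\mu_0,\mu_1$ be nonzero finite measures with compact supports $X_0,X_1\subset\R^d$, and let $c\ge0$ be a cost function. We write $|\alpha|$ for the mass of a measure $\alpha$, $(f,\alpha):=\int f\,d\alpha$, and
\[
\Ent(\alpha\mid\nu):=\int\log\frac{d\alpha}{d\nu}\,d\alpha,\qquad \F(\alpha\mid\nu):=\Ent(\alpha\mid\nu)-|\alpha|+|\nu|,
\]
both being $+\infty$ unless $\alpha\ll\nu$. The unbalanced optimal transport problem is
\[
\UOT:=\inf_{\pi}\Big\{\sum_{i=0,1}\F(\pi_i\mid\mu_i)+(c,\pi)\Big\},
\]
where $\pi$ is a finite nonnegative measure on $X_0\times X_1$ with marginals $\pi_i$.

Liero, Mielke and Savar\'e \cite[Section~5]{LMS18} turned this into a linear problem on the extended spaces $Y_i:=X_i\times[0,\infty)$. Fix $p>0$, denote points of $Y_0\times Y_1$ by $(x,s_0,y,s_1)$, and set
\[
H_p:=s_0^p+s_1^p-2(s_0s_1)^{p/2}e^{-c(x,y)/2},\qquad M:=|\mu_0|+|\mu_1|,\qquad s_*:=M^{1/p}.
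\]
Let $S$ be the set of finite nonnegative measures $\alpha$ on $Y_0\times Y_1$ with homogeneous marginals $x_\#(s_0^p\alpha)=\mu_0$ and $y_\#(s_1^p\alpha)=\mu_1$. Let $\overline S\subset S$ consist of the probability measures concentrated on $\{s_0,s_1\le s_*\}$. Then $\UOT$ is the minimum of $(H_p,\alpha)$ over $S$, and also over $\overline S$.

An entropy term can be added to either formulation:
\begin{align}
\UOT_{X,\e}&:=\inf_{\pi}\Big\{\sum_i\F(\pi_i\mid\mu_i)+(c,\pi)+\e\F(\pi\mid\nu_X)\Big\},\label{UX}\\
\UOT_{Y,\e}&:=\inf_{\alpha\in\overline S}\big\{(H_p,\alpha)+\e\F(\alpha\mid\nu_Y)\big\}.\label{UY}
\end{align}
Problem \eqref{UX} is the usual one \cite{CPSV18}. Problem \eqref{UY} is due to Buze and Duong \cite{BD23}, following a discrete version in \cite{STVvR24}. Their convergence theorem \cite[Theorem~3.17]{BD23} states that $\UOT_{Y,\e}\to\UOT$ as $\e\to0$. They leave the rate open and conjecture, in a dynamic formulation, that regularising on the extended space gives faster convergence. Here we replace their limit by an expansion with explicit constants and carry out the comparison for the static problems.

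\subsection*{Outline of the paper and its contributions}
Section~\ref{sec:uot} contains the assumptions and the facts we need about the unregularised problem.

The main result, Theorem~\ref{thm:main}, is proved in Section~\ref{sec:main}. We take $\nu_Y$ with radial densities proportional to $s_i^{q-1}$, which includes the Lebesgue measure and the Riemannian volume of the cone. With
\[
n:=\frac{d+1}{2},\qquad\kappa:=\frac{2q}{p},\qquad\ell:=\log\frac1\e,
\]
we prove that
\[
\frac{\UOT_{Y,\e}-\UOT}{\e}={\rm const}+o(1)+
\begin{cases}
n\ell,&\kappa>n,\\
n\ell-(1-\theta)\log\ell+\theta\log\log\ell,&\kappa=n,\\
\big(\theta n+(1-\theta)\kappa\big)\ell+\theta\log\ell,&\kappa<n.
\end{cases}
\]
The number $\theta\in[\frac12,1)$ and the constant are computed from the unregularised solution. We also prove that the minimisers converge and give their limit.

The mechanism resembles Bose--Einstein condensation. A unit of mass costs entropy $n\ell$ near the optimal rays of the cone, and $\kappa\ell$ near the vertex $\{s_0=s_1=0\}$. The homogeneous marginals can be carried by a mass as small as $\theta$. When $\kappa\le n$, the remaining mass $1-\theta$ goes to the vertex.

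Section~\ref{sec:compare} compares the two regularisations. The errors of \eqref{UX} and \eqref{UY} have the same order in all three regimes. We then minimise over $S$ instead of $\overline S$, as in the introduction of \cite{BD23}, with reference measures of unbounded radial support. This version does converge faster, and we find its sharp rate. Section~\ref{sec:outlook} lists what remains open.

\section{Unbalanced optimal transport}\label{sec:uot}

We assume the following throughout.
\begin{itemize}
\item[(A1)] Each $\mu_i$ has a Lebesgue density that is bounded above and away from zero on $X_i$.
\item[(A2)] The cost $c\colon\R^d\times\R^d\to[0,\infty]$ is continuous. On $\{c<\infty\}$ it is $C^2$, the matrix $\sB:=D^2_{xy}c$ is invertible, and the maps $y\mapsto\nabla_xc(x,y)$ and $x\mapsto\nabla_yc(x,y)$ are injective. The set $\{c<\infty\}\cap(X_0\times X_1)$ projects onto $X_0$ and onto $X_1$.
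\end{itemize}
The quadratic cost satisfies (A2). So does the Hellinger--Kantorovich cost $-\log\cos^2(\min\{|x-y|,\pi/2\})$, provided each point of either support is at distance less than $\pi/2$ from the other support. The letter $C$ denotes positive constants that depend only on the data.

\subsection{Dual formulation}
The first lemma is essentially known, see \cite{LMS18,GGV21}.

\begin{lemma}\label{lem:dual}
There are an optimal plan $\gamma$ and functions $\phi_i\in C(X_i)$ such that $E:=c-\phi_0\oplus\phi_1$ is nonnegative on $X_0\times X_1$ and vanishes on the support of $\gamma$. Moreover, with $\sigma_i:=e^{-\phi_i}$,
\[
\gamma_i=\sigma_i\mu_i,\qquad\UOT=\sum_i(1-\sigma_i,\mu_i).
\]
\end{lemma}

\begin{proof}
For finite continuous costs this is \cite[Theorems~3.3, 4.6, 4.11 and 4.14]{LMS18}. Apply it to $\min\{c,N\}$. The value is nonnegative, so $(\sigma_1,\mu_1)\le M$. By (A2) and compactness, $\mu_1(\{c(x,\cdot)\le C\})\ge1/C$ for all $x\in X_0$, and on this set $\sigma_1\ge e^{\phi_0(x)-C}$. Hence $\phi_0$ is bounded above independently of $N$, and so is $\phi_1$. For large $N$ it follows that $c<N$ on the support of $\gamma$. The same plan and potentials then work for $c$.
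\end{proof}

The densities $g_i$ of $\gamma_i$ are bounded above and away from zero on $X_i$. Consider the compact subsets $\Gamma:=\{E=0\}$ and $\Gamma_1:=\{E\le1\}$ of $X_0\times X_1$. Since $\Gamma$ projects onto both supports,
\[
\phi_0(x)=\min_{y\in X_1}\{c(x,y)-\phi_1(y)\},
\]
and symmetrically for $\phi_1$. We extend $\phi_i$ to a neighbourhood of $X_i$ by these formulas. The minima are attained in a compact subset of $\{c<\infty\}$. Hence there is $\rho_0>0$ such that, on the balls of radius $\rho_0$ around $x$ and $y$ with $(x,y)\in\Gamma_1$, the cost is bounded in $C^2$ and the potentials are Lipschitz and semiconcave, with uniform constants. On these balls $E(\cdot,y)$ and $E(x,\cdot)$ are nonnegative and semiconvex.

If $\phi_0$ is differentiable at $x\in X_0$, then by (A2) there is exactly one point $y=Tx$ with $(x,y)\in\Gamma$, and $\nabla\phi_0(x)=\nabla_xc(x,Tx)$. Thus $\gamma=({\rm id},T)_\#\gamma_0$, and by symmetry $T$ is invertible almost everywhere. By (A2) and compactness, $|y-y'|\le C|\nabla_xc(x,y)-\nabla_xc(x,y')|$ whenever $(x,y),(x,y')\in\Gamma_1$. At the points $x$ where $\phi_0$ is differentiable, this gives
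\begin{equation}\label{twist}
|y-Tx|\le C|\nabla_xE(x,y)|\qquad\text{if }(x,y)\in\Gamma_1.
\end{equation}

\subsection{The duality gap}
On $X_0\times X_1$ we use the bounded gap
\[
D:=2(1-e^{-E/2})\in[0,2].
\]
We have $D\le E$ everywhere, and $E\le2D$ where $D\le1$.

Part (i) of the next lemma is Minty's argument, as used in \cite{MPW12,CPT23}. Part (iv) is a variant of the error bounds in \cite{LN20,CPP26}. The decay in $R$ in part (iii) is what lets us work without regularity of $T$.

\begin{lemma}\label{lem:gap}
\leavevmode
\begin{enumerate}
\item[(i)] For $h\le1$, the set $\{D\le h\}$ meets at most $Ch^{-d/2}$ cubes of the grid of side $\sqrt h$ in $\R^{2d}$.
\item[(ii)] If $(x,y),(x',y')\in\Gamma$, then $D(x,y')\le C(|x-x'|^2+|y-y'|^2)$.
\item[(iii)] For all $h>0$ and $R\ge0$,
\[
\int_{\{|y-Tx|\ge R\sqrt h\}}e^{-D/h}\,d\gamma_0(x)\,d\gamma_1(y)\le\frac{Ch^{d/2}}{1+R}.
\]
\item[(iv)] If $\pi$ is a measure on $X_0\times X_1$ with $\pi_0\le N\gamma_0$, then $\int|y-Tx|\,d\pi\le C_N(D,\pi)^{1/2}$.
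\end{enumerate}
\end{lemma}

\begin{proof}
For two points in a product of balls contained in $\{c<\infty\}$,
\begin{equation}\label{cross}
E(x,y)+E(x',y')-E(x,y')-E(x',y)=(x'-x)\cdot\overline\sB(y'-y),
\end{equation}
where $\overline\sB$ is an average of $\sB$ over that product. This proves (ii) for nearby points. For distant points use $D\le2$.

In (i) we may take $h\le\frac12$, so that $\{D\le h\}\subset\{E\le2h\}\subset\Gamma_1$. Cover $\Gamma_1$ by finitely many such products, on each of which $\|\sB\sB_0^{-1}-I\|\le\frac12$ for a constant invertible matrix $\sB_0$. Take two points of $\{E\le2h\}$ in one product and put $v=x'-x$, $w=\sB_0(y'-y)$. Then \eqref{cross} gives $v\cdot w\le4h+\frac12|v||w|$, whence
\[
|v+w|^2\le3|v-w|^2+32h.
\]
Divide the range of $x-\sB_0y$ into $O(h^{-d/2})$ cubes of side $\sqrt h$. This splits the part of $\{E\le2h\}$ in the product into as many sets of diameter $O(\sqrt h)$, which proves (i).

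For (iii) we claim that, for all $h>0$ and $R\ge0$,
\begin{equation}\label{vol}
\mathcal L^{2d}\big(\{D\le h,\ |y-Tx|\ge R\sqrt h\}\big)\le Ch^{d/2}/(1+R).
\end{equation}
By (i) and the boundedness of $X_0\times X_1$, only small $h$ and large $R$ need to be considered. By \eqref{twist}, almost every point of this set satisfies $E\le2h$ and $|\partial_{x_j}E|\ge R\sqrt h/C$ for some $j$. Fix $j$, a grid cube, and a segment of that cube in the direction $x_j$ which meets $\{D\le h\}$. Adding a quadratic of size $O(h)$ and slope $O(\sqrt h)$ turns $E$ into a nonnegative convex function $\psi$ on the segment. The points in question satisfy $\psi\le Ch$ and $|\psi'|\ge R\sqrt h/C$. By convexity, those with a given sign of $\psi'$ form a set of diameter at most $C\sqrt h/R$. Thus each cube contributes at most $Ch^d/R$, and (i) gives \eqref{vol}. Part (iii) follows by writing $e^{-D/h}=\int_0^\infty e^{-\tau}\mathbf 1_{\{D\le\tau h\}}\,d\tau$.

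For (iv), let $0<\rho\le\rho_0/4$ and $\Sigma_j(x):=|\phi_0(x+\rho e_j)+\phi_0(x-\rho e_j)-2\phi_0(x)|$. Semiconcavity gives
\[
\phi_0(x\pm\rho e_j)\ge\phi_0(x)\pm\rho\,\partial_j\phi_0(x)-\Sigma_j(x)-C\rho^2.
\]
Combined with $E(x\pm\rho e_j,y)\ge0$, this yields $\rho|\partial_{x_j}E|\le E+\Sigma_j+C\rho^2$ on $\Gamma_1$. The second difference of a concave Lipschitz function of one variable has constant sign, and its integral over an interval telescopes to $O(\rho^2)$. Hence $(\Sigma_j,\gamma_0)\le C\rho^2$. Using \eqref{twist} on $\Gamma_1$, and $D\ge1/C$ off $\Gamma_1$, we obtain
\[
\int|y-Tx|\,d\pi\le C_N\big(\rho^{-1}(D,\pi)+\rho\big).
\]
Since $(D,\pi)\le2N|\gamma|$, optimising over $\rho$ proves (iv).
\end{proof}

The next lemma follows the standard derivation of the Jacobian equation, as in \cite{CMS01}.

\begin{lemma}\label{lem:alex}
For a.e.\ $x\in X_0$, with $y=Tx$, there is a positive definite matrix $\sA(x)$ with $\det\sA(x)=|\det\sB(x,y)|\,g_1(y)/g_0(x)$ and the following property. If $(x',y')\in\Gamma$ and $y'\to y$, then $x'\to x$, and both $D(x,y')$ and $D(x',y)$ equal
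\[
\tfrac12(y'-y)\cdot\sA(x)(y'-y)+o(|y'-y|^2).
\]
\end{lemma}

\begin{proof}
By Alexandrov's theorem \cite[Theorem~14.25]{Vil09}, at almost every point a semiconcave function has a second order expansion and its superdifferential has the corresponding first order expansion. For a.e.\ $x$, the points $x$ and $y$ are of this kind for $\phi_0$ and $\phi_1$, and are Lebesgue points of $g_i$ and $\mathbf 1_{X_i}$. Let $\sA_0,\sA\ge0$ be the Hessians of $E(\cdot,y)$ at $x$ and of $E(x,\cdot)$ at $y$.

The points $x$ and $y$ are each other's only partners in the compact set $\Gamma$. So along $\Gamma$ we have $x'\to x$ if and only if $y'\to y$. The vectors $\nabla_xc(x',y')$ and $\nabla_yc(x',y')$ are supergradients of $\phi_0$ at $x'$ and of $\phi_1$ at $y'$. Up to errors $o(|x'-x|+|y'-y|)$, it follows that
\[
\sA_0(x'-x)+\sB(y'-y)=0,\qquad\sB^{\top}(x'-x)+\sA(y'-y)=0.
\]
Thus $y'-y=\sL(x'-x)+o(|x'-x|)$ with $\sL=-\sB^{-1}\sA_0$. As $x$ is a density point of $X_0$, the second relation gives $\sA\sL=-\sB^\top$. Hence $\sA$ and $\sL$ are invertible and $\sA_0=\sL^\top\sA\sL$, which proves the expansions.

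Finally, the partners of the ball of radius $\rho$ around $x$ lie in $y+\sL\{|v|\le\rho+o(\rho)\}$. Comparing masses gives $g_0(x)\le|\det\sL|\,g_1(y)$. The reverse inequality follows by symmetry, and this determines $\det\sA$.
\end{proof}

\subsection{Extended space formulation}
Put $t_0:=\sigma_0(x)s_0^p$ and $t_1:=\sigma_1(y)s_1^p$. Then $\alpha\in S$ means $x_\#(t_0\alpha)=\gamma_0$ and $y_\#(t_1\alpha)=\gamma_1$. For such $\alpha$, Lemma~\ref{lem:dual} gives $(H_p,\alpha)=\UOT+(G,\alpha)$, where
\begin{equation}\label{G}
G:=H_p-\sum_i(1-\sigma_i)s_i^p=(\sqrt{t_0}-\sqrt{t_1})^2+\sqrt{t_0t_1}\,D.
\end{equation}

We use polar coordinates $r>0$ and $\xi=(x,y,u)\in\Xi:=X_0\times X_1\times\R$, defined by
\[
t_0=r\,b(\xi)e^{u},\qquad t_1=r\,b(\xi)e^{-u},\qquad b(\xi):=\min\{b_0(x)e^{-u},b_1(y)e^{u}\},\qquad b_i:=M\sigma_i.
\]
Then $r=\max\{s_0^p,s_1^p\}/M$, so the constraint $s_0,s_1\le s_*$ reads $r\le1$. Moreover
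\[
G=r\,b\,\Delta,\qquad\Delta(\xi):=2(\cosh u-1)+D(x,y).
\]
We also set
\begin{equation}\label{theta}
\bar b(x):=b(x,Tx,0),\qquad\bg:=\gamma_0/\bar b,\qquad\theta:=|\bg|=\frac1M\int\max\Big\{\frac1{\sigma_0(x)},\frac1{\sigma_1(y)}\Big\}\,d\gamma.
\end{equation}
Since $\int(1/\sigma_0+1/\sigma_1)\,d\gamma=M$, we have $\frac12\le\theta<1$. Let $J(x,r)\in Y_0\times Y_1$ be the point with polar coordinates $r$ and $(x,Tx,0)$. The curves $r\mapsto J(x,r)$ are the optimal rays.

\begin{lemma}\label{lem:mass}
Let $\|\cdot\|$ be a norm on $\R^2$. If $\alpha$ is a finite measure with $x_\#(t_0\alpha)=f\gamma_0$ and $f$ is bounded, then
\[
\Big|\int\|(s_0^p,s_1^p)\|\,d\alpha-\int\big\|\big(\tfrac1{\sigma_0(x)},\tfrac1{\sigma_1(Tx)}\big)\big\|f\,d\gamma_0\Big|\le C\big((G,\alpha)^{1/2}+(G,\alpha)\big),
\]
where $C$ also depends on the norm and on $\sup f$. In particular, the same bound holds for $|(r,\alpha)-(f,\bg)|$.
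\end{lemma}

\begin{proof}
Since $1/\sigma_1$ is Lipschitz, the left side is at most
\[
C\int\Big|s_1^p-\frac{t_0}{\sigma_1(Tx)}\Big|\,d\alpha\le C\int\big(|t_1-t_0|+t_0|y-Tx|\big)\,d\alpha.
\]
By \eqref{G}, $|t_1-t_0|\le2\sqrt{t_0G}+G$ and $t_0D\le2G$. Apply the Cauchy--Schwarz inequality to the first term. To the second, apply Lemma~\ref{lem:gap}(iv) with $\pi=(x,y)_\#(t_0\alpha)$. The last assertion is the case of the maximum norm.
\end{proof}

\section{Entropic regularisation on the extended space}\label{sec:main}

Fix $q>0$ and probability densities $w_i$ on $X_i$ that are bounded above and away from zero. Recall that $n=(d+1)/2$, $\kappa=2q/p$ and $\ell=\log(1/\e)$, and put $\delta:=\kappa-n$. Our reference measure is the probability measure
\begin{equation}\label{nu}
\nu_Y:=\nu^\infty|_{\{s_0,s_1\le s_*\}},\qquad\nu^\infty:=q^2M^{-\kappa}\,w_0(x)w_1(y)(s_0s_1)^{q-1}\,dx\,ds_0\,dy\,ds_1.
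\end{equation}

\begin{remark}
We know of no earlier rate for \eqref{UY} with continuous marginals. Rates for \eqref{UX} with discrete marginals are given in \cite{NPT25}. The closest results concern balanced transport. There the error is $\frac d2\e\ell+O(\e)$ for non-degenerate costs \cite{CPT23}. The term of order $\e$ was found by Pal \cite{Pal24}, and more recently in \cite{CGN26} for the quadratic cost with a uniformly convex $C^2$ potential and in \cite{NPPT26} for non-degenerate costs with a $C^{2,1}$ duality gap. These results do not apply to \eqref{UY}, because the ordinary marginals of $\alpha$ are free and the cost degenerates at the vertex.
\end{remark}

\begin{remark}
We borrow several devices. Writing the functional as an entropy relative to the Gibbs measure of the duality gap is the approach of \cite{NPPT26}. Block approximations go back to \cite{CDPS17}. Building a symmetric subcoupling and completing it by blocks is the idea of \cite{CGN26}. We symmetrise by a pointwise minimum, as in the Metropolis--Hastings algorithm.
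\end{remark}

\subsection{Gibbs formulation}
Write $d\xi:=d\gamma_0(x)\,d\gamma_1(y)\,du$. The substitution $(t_0,t_1)=(te^u,te^{-u})$ has Jacobian $2t$. Putting $t=rb$ then gives
\[
\nu^\infty=r^{\kappa-1}dr\otimes\omega\,b^\kappa\,d\xi,\qquad\omega(x,y):=\frac{\kappa^2}{2}\,\frac{w_0w_1}{g_0g_1(b_0b_1)^{\kappa/2}}.
\]
Here $\omega$ is bounded above and away from zero, and $\int\omega b^\kappa\,d\xi=\kappa$. Define
\begin{equation}\label{gibbs}
Q_h:=h^{-n}e^{-b\Delta/h}\,\omega\,b^\kappa\,d\xi,\qquad
\G_\e:=\e^{-n}e^{-G/\e}\nu_Y=\mathbf 1_{\{r\le1\}}\,r^{\delta-1}\,Q_{\e/r}(d\xi)\,dr.
\end{equation}
Problem \eqref{UY} becomes
\begin{equation}\label{V}
\frac{\UOT_{Y,\e}-\UOT}{\e}=n\ell+V_\e,\qquad V_\e:=\inf_{\alpha\in\overline S}\Ent(\alpha\mid\G_\e).
\end{equation}
The limit of $Q_h$ involves the weight
\begin{equation}\label{W}
W(x):=\frac{\kappa^2}{2}\sqrt\pi\,(2\pi)^{d/2}\,\frac{w_0w_1\,\bar b^{\,\delta+1}}{(b_0b_1)^{\kappa/2}\sqrt{g_0g_1|\det\sB|}}\,\bigg|_{y=Tx},
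\end{equation}
which is bounded above and away from zero.

Let $h\to0$ along a sequence. For functions $U_h$ on $\Xi$ and $U$ on $X_0$, we write $U_h\blow U$ if
\[
U_h(x,Tx+\sqrt h\,v,\sqrt h\,z)\to U(x)
\]
in measure on $X_0\times\{|v|,|z|\le R\}$ for every $R$. Since $T_\#\gamma_0$ has a bounded density, continuity of translations in $L^1(\R^d)$ has two consequences. First, the set where $Tx+\sqrt h\,v\notin X_1$ has measure tending to zero, so it can be ignored. Second,
\begin{equation}\label{transl}
f_h\to f\ \text{in }L^1(\gamma_0)\quad\Longrightarrow\quad f_h(x)\blow f\ \text{ and }\ f_h(T^{-1}y)\blow f.
\end{equation}
In particular $k(y)\blow k\circ T$ for every bounded Borel function $k$ on $X_1$.

\begin{lemma}\label{lem:laplace}
For all $h>0$ we have $|Q_h|\le C\min\{1,h^{-n}\}$ and $(b\Delta,Q_h)\le Ch$. If the functions $U_h$ are uniformly bounded and $U_h\blow U$, then $x_\#(U_hQ_h)\to UW\bg$ in total variation.
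\end{lemma}

\begin{proof}
Clearly $|Q_h|\le\kappa h^{-n}$. We have $b\Delta\ge(u^2+D)/C$ for $|u|\le1$, and $b\Delta\ge1/C$ for $|u|>1$. Hence Lemma~\ref{lem:gap}(iii) gives
\begin{equation}\label{tight}
Q_h\big(\{\max\{|y-Tx|,|u|\}\ge R\sqrt h\}\big)\le\frac{C}{1+R}+\kappa h^{-n}e^{-1/(Ch)}.
\end{equation}
With $R=0$ this shows $|Q_h|\le C$, and then $(b\Delta,Q_h)\le Ch|Q_{2h}|\le Ch$.

On the complement of the set in \eqref{tight}, substitute $y=Tx+\sqrt h\,v$ and $u=\sqrt h\,z$. The density of $U_hQ_h$ with respect to $d\gamma_0(x)\,dv\,dz$ is uniformly bounded. By Lemma~\ref{lem:alex} and \eqref{transl} it converges in measure, hence in $L^1$, to
\[
U(x)\,\omega(x,Tx)\,g_1(Tx)\,\bar b^{\,\kappa}\exp\big(-\bar b\,(z^2+\tfrac12v\cdot\sA(x)v)\big).
\]
By the formula for $\det\sA$, the integral of this function over $(v,z)\in\R^{d+1}$ is $UW/\bar b$. Let $R\to\infty$ and use \eqref{tight}.
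\end{proof}

\subsection{Plans with exact homogeneous marginals}
Let $f\ge0$ be a bounded Borel function on $X_0$. We say that a measure $A$ on $\Xi$ \emph{carries} $f$ if
\[
x_\#(be^uA)=f\gamma_0,\qquad y_\#(be^{-u}A)=T_\#(f\gamma_0).
\]
If $A_r$ carries $f_r$ and $\int rf_r\,dr=1$, then $A_r(d\xi)\,dr$ has the homogeneous marginals $\mu_0,\mu_1$. In this subsection constants may depend on an upper bound for $f$. Both constructions below are explicit and depend measurably on $h$.

\begin{lemma}\label{lem:block}
For $h\le1$ there is a measure $B=B_h[f]$ that carries $f$, is concentrated on $\{\Delta\le Ch\}$, and satisfies, with $m:=(f,\gamma_0)$,
\[
|B|\le Cm,\qquad\int\log\Big(1+\frac{dB}{dQ_h}\Big)\,dB\le Cm\log\Big(1+\frac Cm\Big).
\]
\end{lemma}

\begin{proof}
Let $\gamma^l$ be the nonzero restrictions of $f(x)\gamma$ to the half-open grid cubes of side $\sqrt h$, and let $m_l:=|\gamma^l|$. By Lemma~\ref{lem:gap}(i) there are at most $Ch^{-d/2}$ of them. Set
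\begin{equation}\label{block}
\pi:=\sum_l\frac{\gamma^l_0\otimes\gamma^l_1}{m_l},\qquad B:=\frac1b\;\pi\otimes\frac{\mathbf 1_{\{|u|\le\sqrt h\}}\,du}{2\sinh\sqrt h}.
\end{equation}
Then $B$ carries $f$ and $|B|\le Cm$. By Lemma~\ref{lem:gap}(ii), $\Delta\le Ch$ holds $B$-almost everywhere. It follows that $dB/dQ_h\le Ch^{d/2}/m_l$ over the $l$th cube. Jensen's inequality gives $\sum_lm_l\log(1+Ch^{d/2}/m_l)\le m\log(1+C/m)$.
\end{proof}

\begin{prop}\label{prop:rec}
For $h\le1$ there is a measure $A_h[f]$ that carries $f$ and satisfies
\begin{equation}\label{rec1}
(b\Delta,A_h[f])\le Ch,\qquad\big||A_h[f]|-(f,\bg)\big|\le C\sqrt h.
\end{equation}
If $h\to0$ along a sequence and $0\le f_h\to f$ uniformly, then
\begin{equation}\label{rec2}
\limsup\Ent(A_h[f_h]\mid Q_h)\le\int f\log\frac fW\,d\bg.
\end{equation}
\end{prop}

\begin{proof}
We write the construction for $f_h$. Let $Z_h$ be the density of $x_\#(be^uQ_h)$ with respect to $\gamma_0$. The function $be^u$ is bounded and $be^u\blow\bar b$, so $Z_h\to W$ in $L^1(\gamma_0)$ by Lemma~\ref{lem:laplace}. The involution $\iota(x,y,u):=(T^{-1}y,Tx,-u)$ preserves $d\xi$. Define
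\[
k_h(\xi):=\frac{f_h(x)\,b(\xi)}{\max\{Z_h(x),W(x)\}}\,\frac{dQ_h}{d\xi},\qquad A':=\frac1b\min\{k_h,k_h\circ\iota\}\,d\xi.
\]
Then $x_\#(be^uA')=f'_h\gamma_0$ with $0\le f'_h\le f_h$. Since $bA'$ is invariant under $\iota$, the measure $A'$ carries $f'_h$. Therefore
\[
A_h[f_h]:=A'+B,\qquad B:=B_h[f_h-f'_h],
\]
carries $f_h$. We have $A'=U_hQ_h$ with $0\le U_h\le f_h/W$. Lemmas~\ref{lem:laplace} and~\ref{lem:block} now give the first bound in \eqref{rec1}. The second follows from Lemma~\ref{lem:mass}, applied to $A_h[f_h]$ placed at $r=1$.

We claim that $U_h\blow f/W$. On $\{f=0\}$ this is clear. On $\{f>0\}$ we must show that $k_h\circ\iota/k_h\blow1$. In the variables $(x,v,z)$, Lemma~\ref{lem:alex} shows that $b$ and $b\circ\iota$ both tend to $\bar b$, and that $\Delta/h$ and $(\Delta\circ\iota)/h$ both tend to $z^2+\frac12v\cdot\sA v$. Apart from the common factor $h^{-n}$, the other factors of $k_h$ are functions of $x$ alone or of $y$ alone. By \eqref{transl}, each has the same positive limit before and after composition with $\iota$. This proves the claim.

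Applying Lemma~\ref{lem:laplace} to $U_h\log U_h$ and to $be^uU_h$ gives
\[
\Ent(A'\mid Q_h)\to\int f\log\frac fW\,d\bg,\qquad(f_h-f'_h,\gamma_0)\to0.
\]
By Lemma~\ref{lem:block}, $|B|\to0$ and $\limsup\Ent(B\mid Q_h)\le0$. For $0<\eta<1$, convexity gives
\[
\Ent(A'+B\mid Q_h)\le\Ent(A'\mid Q_h)+\Ent(B\mid Q_h)-|A'|\log(1-\eta)-|B|\log\eta.
\]
Letting $h\to0$ and then $\eta\to0$ proves \eqref{rec2}.
\end{proof}

\subsection{Expansion of the value and limit of the minimisers}
For $\kappa\le n$, define a number $K>0$ and a probability measure $\zeta$ on $X_0\times X_1$ by
\[
K\zeta:=\begin{cases}({\rm id},T)_\#(W\bg),&\kappa=n,\\ (x,y)_\#(e^{-G}\nu^\infty),&\kappa<n.\end{cases}
\]
In the second case $K=\int_0^\infty r^{\delta-1}|Q_{1/r}|\,dr$, which is finite by Lemma~\ref{lem:laplace} because $-n<\delta<0$. Let $\zeta^0$ be the image of $\zeta$ under $(x,y)\mapsto(x,0,y,0)$, and put
\[
C_*:=(1-\theta)\log\frac{1-\theta}{K}-\int\log W\,d\bg.
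\]

\begin{theorem}\label{thm:main}
Assume {\rm(A1)} and {\rm(A2)}, and let $\nu_Y$ be given by \eqref{nu}. Problem \eqref{UY} has a unique minimiser $\alpha_\e$. With $\bg,\theta$ as in \eqref{theta} and $W$ as in \eqref{W}, the following hold as $\e\to0$.
\begin{enumerate}
\item[(i)] If $\kappa>n$, then $\UOT_{Y,\e}=\UOT+\e\,(n\ell+C_++o(1))$, where
\begin{equation}\label{Cplus}
C_+:=\max_{\lambda\in L^\infty(X_0)}\Big\{(\lambda,\bg)-\log\int_{X_0}\!\int_0^1e^{\lambda(x)r}\,W(x)\,r^{\delta-1}\,dr\,d\bg(x)\Big\}.
\end{equation}
\item[(ii)] If $\kappa=n$, then
\[
\UOT_{Y,\e}=\UOT+\e\big(n\ell-(1-\theta)\log\ell+\theta\log\log\ell+C_*+o(1)\big).
\]
\item[(iii)] If $\kappa<n$, then
\[
\UOT_{Y,\e}=\UOT+\e\Big(\big(\theta n+(1-\theta)\kappa\big)\ell+\theta\log\big((n-\kappa)\ell\big)+C_*+o(1)\Big).
\]
\end{enumerate}
In case {\rm(i)}, $\alpha_\e$ converges weakly to the image under $J$ of the probability measure on $X_0\times(0,1]$ proportional to $e^{\lambda r}Wr^{\delta-1}\,d\bg\,dr$, where $\lambda$ is a maximiser in \eqref{Cplus}. In cases {\rm(ii)} and {\rm(iii)},
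\[
\alpha_\e\rightharpoonup J(\cdot,1)_\#\bg+(1-\theta)\,\zeta^0.
\]
\end{theorem}

\begin{proof}
The set $\overline S$ is convex and weakly compact. The functional $\Ent(\cdot\mid\G_\e)$ is lower semicontinuous, and strictly convex where it is finite. Steps 1 and 2 provide competitors of finite entropy, so there is a unique minimiser.

For $\delta\le0$ put
\[
\Lambda:=\begin{cases}K\ell,&\delta=0,\\K\e^\delta,&\delta<0,\end{cases}\qquad L:=\log\Lambda\to\infty.
\]
By \eqref{V}, the expansions (ii) and (iii) both amount to $V_\e=V^*_\e+o(1)$, where
\[
V^*_\e:=-(1-\theta)L+\theta\log L+(1-\theta)\log(1-\theta)-\int\log W\,d\bg.
\]

For the upper bounds it is enough to find two measures in $S$, concentrated on $\{r\le1\}$, with masses on either side of $1$. A convex combination of them lies in $\overline S$, and its entropy is at most the larger of their entropies.

\smallskip
\emph{Step 1: upper bound for $\delta>0$.}
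Consider functions $F\ge0$ on $X_0\times(0,1]$ with $\int_0^1rF(x,r)\,dr=1$ for a.e.\ $x$, and write
\[
\mathsf m(F):=\iint F\,dr\,d\bg,\qquad\mathsf I(F):=\iint F\log\frac{F}{Wr^{\delta-1}}\,dr\,d\bg.
\]
Call $F$ \emph{simple} if it is bounded, vanishes for small $r$, and is constant in $r$ on each interval of a finite partition of $(0,1]$. For simple $F$ and small $\e$, the measure $\alpha:=A_{\e/r}[F(\cdot,r)](d\xi)\,dr$ lies in $S$. By \eqref{gibbs} and Proposition~\ref{prop:rec},
\begin{equation}\label{simple}
|\alpha|\to\mathsf m(F),\qquad\limsup_{\e\to0}\Ent(\alpha\mid\G_\e)\le\mathsf I(F).
\end{equation}

For each $\tau\in\R$ there is a unique function $\lambda_\tau$ such that $F_\tau:=e^{\tau+\lambda_\tau(x)r}Wr^{\delta-1}$ satisfies $\int_0^1rF_\tau\,dr=1$. It is bounded in $x$, continuous and strictly decreasing in $\tau$, and tends uniformly to $\mp\infty$ as $\tau\to\pm\infty$. Let $\bar r(\lambda)$ be the mean of the probability density proportional to $e^{\lambda r}r^{\delta-1}$ on $(0,1)$. It increases strictly from $0$ to $1$. Hence $\mathsf m(F_\tau)=\int\bar r(\lambda_\tau)^{-1}\,d\bg$ increases strictly and continuously from $\theta<1$ to $\infty$, and equals $1$ at some $\tau_*$. The quantity $\mathsf I(F_\tau)=\tau\,\mathsf m(F_\tau)+(\lambda_\tau,\bg)$ is continuous in $\tau$. At $\tau_*$ it equals the functional in \eqref{Cplus} evaluated at $\lambda_{\tau_*}$.

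Each $F_\tau$ can be approximated by simple functions with convergence of $\mathsf m$ and $\mathsf I$. To do so, set it to zero for small $r$, approximate it uniformly by step functions in $r$ on the remaining interval, and divide by $\int rF\,dr$, which is uniformly close to $1$. Apply \eqref{simple} to such approximations for two values $\tau_-<\tau_*<\tau_+$, and let $\tau_\pm\to\tau_*$. This gives $\limsup V_\e\le\mathsf I(F_{\tau_*})$.

\smallskip
\emph{Step 2: upper bound for $\delta\le0$.}
The competitors have an outer part near $r=1$ and an inner part near $r=0$. Let $P(r)$ be the multiple of $Le^{-L(1-r)}\mathbf 1_{[1/2,1]}(r)$ with $\int rP\,dr=1$. Then
\[
\int P\,dr=1+\frac1L+O(L^{-2}),\qquad\int P\log\frac{P}{r^{\delta-1}}\,dr=\log L-1+o(1).
\]
Given functions $f_\e$ with $\sup|f_\e-1|=o(1/L)$, put $\alpha^{\rm out}:=P(r)A_{\e/r}[f_\e](d\xi)\,dr$. Proposition~\ref{prop:rec} gives $(G,\alpha^{\rm out})\le C\e$ and
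\begin{equation}\label{out}
|\alpha^{\rm out}|=\theta+\frac\theta L+o\Big(\frac1L\Big),\qquad\Ent(\alpha^{\rm out}\mid\G_\e)\le\theta(\log L-1)-\int\log W\,d\bg+o(1).
\end{equation}
Fix $\eta>0$ and let $m$ be one of the two numbers $1-\theta-(\theta\pm\eta)/L$. We construct an inner part with
\begin{equation}\label{in}
|\alpha^{\rm in}|=m+o(1/L),\qquad\Ent(\alpha^{\rm in}\mid\G_\e)\le m\log(m/\Lambda)+o(1).
\end{equation}

Suppose first that $\delta=0$. Put $\ell':=\log(1/(\e L^3))\sim\ell$ and
\[
\alpha^{\rm in}:=\frac{m}{\ell'}\,\mathbf 1_{[\e L,\,L^{-2}]}(r)\,A_{\e/r}[W/K](d\xi)\,\frac{dr}{r}.
\]
On this range $\e/r\le1/L\to0$. By \eqref{rec1}, $|\alpha^{\rm in}|=m+O(1/\ell)$. By \eqref{rec2}, the entropy is at most $|\alpha^{\rm in}|\log(m/\ell')-m\log K+o(1)$. Since $L\sim\log\ell$, this proves \eqref{in}. The choice
\[
f_\e:=1-\frac{m}{\ell'}\,(L^{-2}-\e L)\,\frac WK
\]
is admissible and ensures that $\alpha^{\rm in}+\alpha^{\rm out}\in S$.

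Suppose now that $\delta<0$. Let $\alpha^{\rm in}$ be the restriction of $\G_\e$ to $\{r\le\e L\}$, normalised to have mass $m$. Since
\[
\G_\e(\{r\le\e L\})=\e^\delta\int_0^Lr^{\delta-1}|Q_{1/r}|\,dr\sim\Lambda,
\]
we obtain \eqref{in}, and also $\alpha^{\rm in}\le C\e^{-\kappa}\nu_Y$. By \eqref{nu}, the marginals $x_\#(t_0\alpha^{\rm in})$ and $y_\#(t_1\alpha^{\rm in})$ therefore have the form $\beta_i\gamma_i$ with $0\le\beta_i\le\beta:=C\e L^{\kappa+1}$. Take $f_\e=1$ and replace $\alpha^{\rm out}$ by its image under the injective map
\[
\Psi\colon(x,t_0,y,t_1)\mapsto\big(x,(1-\beta_0(x))t_0,\ y,(1-\beta_1(y))t_1\big).
\]
Then $\alpha^{\rm in}+\alpha^{\rm out}\in S$, and the new outer part is concentrated on $\{\frac14\le r\le1\}$. By \eqref{nu} and \eqref{G}, on $\{r\le1\}$ we have
\[
\Psi_\#\nu_Y\le(1+C\beta)\nu_Y,\qquad G\circ\Psi\le G+C\beta\sqrt G+C\beta^2.
\]
The replacement thus increases $\Ent(\alpha^{\rm out}\mid\G_\e)$ by at most $C(\beta+\beta/\sqrt\e+\beta^2/\e)=o(1)$. So \eqref{out} remains valid.

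In both cases the two parts are mutually singular, so their entropies add. By \eqref{out} and \eqref{in}, their sum has mass $1\mp\eta/L+o(1/L)$ and entropy at most $V_\e^*+\eta+o(1)$. As $\eta$ is arbitrary, $V_\e\le V^*_\e+o(1)$.

\smallskip
\emph{Step 3: lower bound and minimisers for $\delta>0$.}
For a bounded function $\Phi$, put $I_\e:=(e^\Phi,\G_\e)$ and $\hat\alpha_\e:=e^\Phi\G_\e/I_\e$. Then
\begin{equation}\label{DV}
V_\e=(\Phi,\alpha_\e)-\log I_\e+\Ent(\alpha_\e\mid\hat\alpha_\e),
\end{equation}
and the last term is nonnegative. Let $\chi(\xi):=b(\xi)e^u/\bar b(x)$. This function is bounded, $\chi\blow1$, and $r\chi=t_0/\bar b$. For bounded $\lambda$, the first marginal constraint therefore gives
\begin{equation}\label{lam}
(\lambda(x)\,r\chi,\alpha_\e)=(\lambda,\bg).
\end{equation}

Take $\Phi=\lambda r\chi$, and let $\psi$ be continuous on the compact set $\{s_0,s_1\le s_*\}\subset Y_0\times Y_1$. Apply Lemma~\ref{lem:laplace} for each $r$, and then dominated convergence, which is valid because $\delta>0$. We get
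\[
(\psi e^\Phi,\G_\e)\to\int_{X_0}\!\int_0^1\psi(J(x,r))\,e^{\lambda r}\,Wr^{\delta-1}\,dr\,d\bg.
\]
With $\psi=1$, identity \eqref{DV} shows that $\liminf V_\e$ is at least the functional in \eqref{Cplus}, for every $\lambda$. Together with Step 1, this shows that $\lambda_{\tau_*}$ is a maximiser and that $V_\e\to C_+$. For a maximiser $\lambda$, \eqref{DV} then forces $\Ent(\alpha_\e\mid\hat\alpha_\e)\to0$. By Pinsker's inequality, $\alpha_\e$ has the same weak limit as $\hat\alpha_\e$. This is the stated limit.

\smallskip
\emph{Step 4: lower bound and minimisers for $\delta\le0$.}
In \eqref{DV} take
\[
\Phi:=L'r+\lambda r\chi,\qquad L':=L+\log L,\qquad\lambda:=-\log\big((1-\theta)W\big).
\]
Step 2 and $\F\ge0$ give $(G,\alpha_\e)\le C\e\ell$. By Lemma~\ref{lem:mass}, $(r,\alpha_\e)=\theta+O(\sqrt{\e\ell})$. Since $L'=O(\ell)$, it follows with \eqref{lam} that
\begin{equation}\label{Phi}
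(\Phi,\alpha_\e)=\theta L'-\theta\log(1-\theta)-\int\log W\,d\bg+o(1).
\end{equation}
We claim that, for $\psi$ as in Step 3,
\begin{equation}\label{claim}
\Lambda^{-1}(\psi e^\Phi,\G_\e)\to(\psi,\zeta^0)+\frac1{1-\theta}\int\psi(J(x,1))\,d\bg.
\end{equation}
We split the range of $r$ into three parts.

On $\{r\le L^{-2}\}$ we have $\psi e^\Phi=\psi^0+o(1)$ uniformly, where $\psi^0(x,y):=\psi(x,0,y,0)$. Moreover
\[
\int_{\{r\le L^{-2}\}}\psi^0\,d\G_\e=\e^\delta\int_0^{1/(\e L^2)}r^{\delta-1}(\psi^0,Q_{1/r})\,dr.
\]
If $\delta<0$, the last integral converges to $K(\psi,\zeta^0)$. If $\delta=0$, Lemma~\ref{lem:laplace} shows that $(\psi^0,Q_{1/r})$ is $O(r^n)$ near $0$ and tends to $K(\psi,\zeta^0)$ as $r\to\infty$. The integral is then $\ell\,(K(\psi,\zeta^0)+o(1))$. The same computation with $\psi=1$ shows that this range has mass $O(\Lambda)$. In both cases it contributes $\Lambda((\psi,\zeta^0)+o(1))$.

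The range $L^{-2}\le r\le\frac12$ contributes $O(L^{2(1-\delta)}e^{L'/2})=o(\Lambda)$.

On $\frac12\le r\le1$, substitute $r=1-\tau/L'$. The contribution is
\[
\frac{e^{L'}}{L'}\int_0^{L'/2}e^{-\tau}\,r^{\delta-1}\,(\psi e^{\lambda r\chi},Q_{\e/r})\,d\tau,\qquad\text{where }\ \frac{e^{L'}}{L'}\sim\Lambda.
\]
By Lemma~\ref{lem:laplace}, the pairing is bounded and converges for each $\tau$ to $\int\psi(J(x,1))e^\lambda W\,d\bg$. Since $e^\lambda W=1/(1-\theta)$, this proves \eqref{claim}.

With $\psi=1$, \eqref{claim} gives $\log I_\e=L-\log(1-\theta)+o(1)$. Inserting this and \eqref{Phi} into \eqref{DV}, we find
\[
V_\e=V^*_\e+\Ent(\alpha_\e\mid\hat\alpha_\e)+o(1).
\]
By Step 2, it follows that $V_\e=V_\e^*+o(1)$ and $\Ent(\alpha_\e\mid\hat\alpha_\e)\to0$. Pinsker's inequality and \eqref{claim} give the limit of $\alpha_\e$.
\end{proof}

\subsubsection{Example: the standard reference measures}
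The Riemannian volume of the cone corresponds to $p=2$ and $q=d+1$, and always falls in case (i). The Lebesgue measure corresponds to $q=1$. For $p=2$ it gives case (ii) if $d=1$ and case (iii) if $d\ge2$. For $p=1$ it gives case (i) if $d\le2$, case (ii) if $d=3$, and case (iii) if $d\ge4$.

For instance, let $p=q=1$ and $c=|x-y|^2$, and let $\mu_i$ and $w_i\,dx$ all be the Lebesgue measure on $[0,1]^3$. Then $\UOT=0$, $\theta=\frac12$, $W=\pi^2$ and $K=\pi^2/2$, so
\[
\UOT_{Y,\e}=\e\Big(2\log\frac1\e-\frac12\log\log\frac1\e+\frac12\log\log\log\frac1\e-2\log\pi+o(1)\Big).
\]

\section{Comparison of the two regularisations}\label{sec:compare}

\subsection{The normalised problem}
Take $\nu_X=w_0(x)w_1(y)\,dx\,dy$ in \eqref{UX}. The following benchmark is a routine adaptation of the balanced estimate in \cite{CPT23}.

\begin{lemma}\label{lem:X}
We have $\UOT_{X,\e}=\UOT+\frac d2|\gamma|\,\e\ell+O(\e)$.
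\end{lemma}

\begin{proof}
The plan $\pi$ in \eqref{block}, with $f=1$ and $h=\e$, has marginals $\gamma_i$. For small $\e$ it satisfies $(c,\pi)-(c,\gamma)=(E,\pi)\le C\e$. Also
\[
\Ent(\pi\mid\nu_X)\le\sum_lm_l\log(C/m_l)\le\tfrac d2|\gamma|\,\ell+C.
\]
This is the upper bound. For the lower bound, apply Fenchel's inequality
\begin{equation}\label{fenchel}
\F(\alpha\mid\nu)\ge(\Phi,\alpha)-(e^\Phi-1,\nu)
\end{equation}
to the three entropies in \eqref{UX}. Use the test functions $-\phi_0-\tau$, $-\phi_1$ and $(\tau-E)/\e$, where $\tau=\frac d2\e\ell$. This gives
\[
\UOT_{X,\e}\ge\UOT+|\gamma|(1-e^{-\tau})-\e^{1-d/2}(e^{-E/\e},\nu_X).
\]
The last term is $O(\e)$ by Lemma~\ref{lem:gap}(iii).
\end{proof}

Combining this with Theorem~\ref{thm:main} gives the following.

\begin{cor}
Under the assumptions of Theorem~\ref{thm:main},
\[
\lim_{\e\to0}\frac{\UOT_{Y,\e}-\UOT}{\UOT_{X,\e}-\UOT}=\frac{2\big(\theta n+(1-\theta)\min\{n,\kappa\}\big)}{d\,|\gamma|}\in(0,\infty).
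\]
\end{cor}

So \eqref{UY} is never a higher order approximation than \eqref{UX} in this setting.

\subsection{The problem without normalisation}
In $S$, a plan can be dilated to large radii, where a small mass carries the marginals. For $a\ge1$, let $\nu_Y^a$ be the probability measure proportional to $\exp(-s_0^{ap}-s_1^{ap})\,\nu^\infty$, and set
\[
\UOT^a_{Y,\e}:=\inf_{\alpha\in S}\big\{(H_p,\alpha)+\e\F(\alpha\mid\nu^a_Y)\big\}.
\]

\begin{theorem}\label{thm:free}
Assume {\rm(A1)} and {\rm(A2)}. As $\e\to0$,
\[
\UOT^1_{Y,\e}=\UOT+(1+M)\,\e+o(\e).
\]
For $a>1$, with $\Theta_a:=\int(\sigma_0(x)^{-a}+\sigma_1(y)^{-a})^{1/a}\,d\gamma$,
\[
\UOT^a_{Y,\e}-\UOT\sim a\,\Theta_a\,\e\Big(\frac{n\ell}{a-1}\Big)^{1-1/a}.
\]
In particular, $\UOT^a_{Y,\e}-\UOT=o(\UOT_{X,\e}-\UOT)$ for every $a\ge1$.
\end{theorem}

\begin{proof}
Let $\varrho:=(s_0^{ap}+s_1^{ap})^{1/a}$. In polar coordinates $\varrho=rN(\xi)$ with $M\le N\le2M$, and $\nu^a_Y$ is a multiple of $e^{-\varrho^a}\nu^\infty$. We must estimate the infimum over $S$ of
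\[
\mathcal J(\alpha):=(G,\alpha)/\e+\F(\alpha\mid\nu_Y^a).
\]
The formula for $\Theta_a$ gives $\Theta_1=M$. Put $\lambda_*:=\inf_{R>0}(n\ell+R^a)/R$. This equals $1$ for $a=1$. For $a>1$ it equals $a(n\ell/(a-1))^{1-1/a}$, which tends to infinity. In both cases the assertion is that $\inf\mathcal J=1+(\Theta_a+o(1))\lambda_*$.

For the upper bound let $h=\e/\ell$ and $B=B_h[1]$. Take $R=(n\ell/(a-1))^{1/a}$ if $a>1$, and $R=\ell^2$ if $a=1$. The measure
\[
\alpha:=\frac{N(\xi)}{r}\,\mathbf 1_{\{R\le\varrho\le R+1\}}\,dr\,B(d\xi)
\]
lies in $S$, and $(G,\alpha)=(b\Delta,B)\le Ch=o(\e)$. By Lemma~\ref{lem:mass}, $R|\alpha|\le(\varrho,\alpha)=\Theta_a+o(1)$. The $\xi$-marginal of $\alpha$ is at most $2MB/R$, and $\alpha$-almost everywhere
\[
\log\frac{d\alpha}{d\nu^a_Y}\le\log\Big(1+\frac{dB}{dQ_h}\Big)+n\log\frac1h+(R+1)^a+C.
\]
Lemma~\ref{lem:block} therefore gives
\[
\mathcal J(\alpha)\le1+(\Theta_a+o(1))\,\frac{n\log(1/h)+(R+1)^a}{R}+o(1)=1+(\Theta_a+o(1))\lambda_*.
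\]

For the lower bound we may now assume that $(G,\alpha)\le\e\ell$. Then $(\varrho,\alpha)=\Theta_a+o(1)$, uniformly in $\alpha$, by Lemma~\ref{lem:mass}. Fix $0<\eta<1$ and apply \eqref{fenchel} with $\Phi=(1-\eta)\lambda_*\varrho-G/\e$:
\[
\mathcal J(\alpha)\ge1+(1-\eta)\lambda_*(\Theta_a+o(1))-(e^\Phi,\nu^a_Y).
\]
It remains to show that the last term tends to zero. For $a=1$ this follows by dominated convergence, because $G>0$ almost everywhere. Let $a>1$. On $\{r\le1/\ell\}$ the function $\Phi$ is bounded above, and the measure of this set tends to zero. On its complement we use
\[
(1-\eta)\lambda_*\varrho-\varrho^a\le(1-\eta)n\ell-\eta(Mr)^a
\]
to bound the integral by
\[
C\e^{-(1-\eta)n}\int_{1/\ell}^\infty r^{\kappa-1}(\e/r)^n\,|Q_{\e/r}|\,e^{-\eta(Mr)^a}\,dr\le C_\eta\,\e^{\eta n}\ell^n\to0.
\]
Letting $\eta\to0$ proves the two expansions. The last assertion follows from Lemma~\ref{lem:X}.
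\end{proof}

\section{Outlook}\label{sec:outlook}

\subsection*{Dynamic formulations}
The conjecture of Buze and Duong is stated for regularised continuity equations \cite[Section~5]{BD23}. Section~\ref{sec:compare} decides its static counterpart for the reference measures considered here: it fails for the normalised problem and holds for the problem without normalisation. We prove nothing about the dynamic problems.

\subsection*{Pure creation and annihilation}
The last condition in (A2) excludes mass that has no partner at finite cost. Such mass lives on the faces $\{s_0=0\}$ and $\{s_1=0\}$, where the potentials are infinite. The expansion in that situation remains open.

\end{document}
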